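# Deciding what can be learned with corroboration in geometric hypothesis spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with corroboration conjectures whichever hypothesis has best withstood the data. The usual types of learning from text are characterised by the existence of a suitable corroboration function. These characterisations do not tell us whether a given hypothesis space has such a function, or how to find it.

We settle both questions for hypothesis spaces defined by polynomial inequalities over the real algebraic numbers. From the defining formula we decide learnability in the limit and under seven related criteria, and construct a corroboration function when learning is possible. We decide whether that function can be given in closed form, and compute how many data items it must examine at once. We also prove a decidable dichotomy: either a computable learner has a mind change bound below $\omega^\omega$, or no learner has any ordinal bound. Over the rationals, learnability is undecidable.

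Keywords: Degree of Corroboration; Inductive Inference; Semialgebraic Sets; Decidability.

## 1 Introduction

Watson [Wa99] adapted Popper's degree of corroboration [Po34] to inductive inference, and characterised several identification types by the existence of a corroboration function for a fixed learner to consult. His proofs obtain the function from a learner already known to succeed. He suggested that in practice the hypothesis space itself might reveal whether a function exists. His evidence was two examples, treated by hand: closed discs can be learned, and open discs cannot.

We turn this suggestion into a theorem for every hypothesis space described by polynomial inequalities, in any dimension and of any degree. Examples include polytopes with a given number of facets, unions of a given number of ellipsoids, and the sets accepted by a piecewise polynomial neural network of fixed architecture. Data and parameters are real algebraic numbers. Our results are as follows.

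1. Membership of each identification type characterised in [Wa99] is decidable, as is monotonic learnability (Theorems 3 and 4). Learning in the limit fails only for the reason it fails on open discs: some hypothesis is the limit of a one-parameter family of smaller ones.
2. One can decide whether the space has an attaining corroboration function which scores a hypothesis by the most severe test it has passed, a test being a $k$-tuple of data items. The least possible $k$ is computable (Theorem 5).
3. One can decide whether the space is learnable with an ordinal bound on mind changes. If any learner has such a bound, then a computable learner has a bound below $\omega^\omega$ (Theorem 6). The ordinal $\omega^\omega$ cannot be lowered.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 proves two results on quantification over finite sets of data. Section 5 defines our corroboration functions, and Section 6 proves the results above. Section 7 gives examples. Section 8 shows that decidability is lost over the rationals, and Section 9 lists what remains open.

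## 2 Preliminaries

### 2.1 Identification Types and Corroboration

A *text* for a non-empty set $H$ is an infinite sequence with range $H$. We write $\sigma^+$ for the range of a finite sequence $\sigma$, and say that $\sigma$ *refutes* $H$ if $\sigma^+\not\subseteq H$. A learner for an indexed class $\mathcal C$ reads longer and longer initial segments of a text. After each it may conjecture an index for a member of $\mathcal C$.

**Definition 1** ([Go67]; see [Wa99, LZZ08]) *The class $\mathcal C$ belongs to one of the following types if some computable learner meets the stated requirement on every text for every $H\in\mathcal C$.*

- *BC: at almost every stage it conjectures an index for $H$.*
- *LIM: its conjectures converge to an index for $H$.*
- *FIN: it makes one conjecture, which is correct, and halts.*

*The remaining types add a requirement to LIM.*

- *s-LIM: the output on $\sigma$ depends only on $\sigma^+$.*
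- *CONSERV: only refuted conjectures are abandoned.*
- *SMON: successive conjectures $G,G'$ satisfy $G\subseteq G'$.*
- *MON: successive conjectures $G,G'$ satisfy $G\cap H\subseteq G'$.*
- *JREF: on any text with an initial segment refuting all of $\mathcal C$, the learner eventually outputs $\bot$ and halts.*

A learner has *mind change bound* $\alpha$ if it keeps an ordinal counter which starts at $\alpha$, never increases, and decreases whenever the output changes [FS93]. We count the first conjecture as a change.

**Definition 2** ([Wa99]) *A* corroboration function *$c(H,\sigma)$ equals $-1$ if $\sigma$ refutes $H$, is non-negative otherwise, and equals $0$ on the empty sequence. Extending $\sigma$ never lowers it, except to $-1$. The* corroborability *$c(H)$, the highest value approached on a text for $H$, satisfies $c(H)\ge c(H')$ whenever $H\subseteq H'$.*

*The function is* natural *if it depends only on $H$ and $\sigma^+$. It is* attaining *if it reaches $c(H)$ on every text for $H$, and does so only after every hypothesis properly contained in $H$ has been refuted.*

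Watson also asks for the value $0$ on data which refute no hypothesis. We omit this clause, as his own constructions do, since it prevents a smallest hypothesis from ever being corroborated.

### 2.2 Semialgebraic Hypothesis Spaces

A *formula* is a first-order formula in the language of ordered rings, unless another language is named. A set is *semialgebraic* if a formula defines it, possibly with real parameters. Let $\mathbb A$ be the field of real algebraic numbers, coded as strings in the usual way.

By Tarski's theorem, quantifiers can be eliminated effectively. A sentence with parameters in $\mathbb A$ has the same truth value in $\mathbb A$, in $\mathbb R$ and in every real closed field, and this value is computable. We refer to this as *transfer*. We also use two standard facts [Dr98].

- One can choose a point semialgebraically from each non-empty member of a semialgebraic family, using no new parameters and making equal choices for equal members.
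- A non-empty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.

**Definition 3** *A formula $\varphi(x,a)$, with $x\in\mathbb R^n$ and $a\in\mathbb R^m$, defines sets $H_a=\{x\mid\varphi(x,a)\}$. The non-empty ones are the* hypotheses. *The* semialgebraic class *$\mathcal C_\varphi$ consists of the sets $H_a\cap\mathbb A^n$, where $a\in\mathbb A^m$ and $H_a\neq\emptyset$.*

We assume that there is at least one hypothesis. Fix a set $X\subseteq\mathbb R^m$, defined by a formula, which contains exactly one parameter for each hypothesis. Such a formula exists by semialgebraic choice and can be found by search. An enumeration $a_1,a_2,\ldots$ of $X\cap\mathbb A^m$ indexes $\mathcal C_\varphi$. By transfer, inclusions between these hypotheses are the same over $\mathbb A$ as over $\mathbb R$.

## 3 Earlier Work

Angluin [An80] showed that learning from text depends on *tell-tales*. A tell-tale for $H$ is a finite $T\subseteq H$ which lies in no hypothesis properly contained in $H$. Similar finite sets characterise finite and monotonic learning; see the survey [LZZ08]. Ordinal mind change bounds correspond to Cantor–Bendixson rank [LS06]. The learners of Sections 6.1 and 6.2 follow these well-known patterns. Our concern is to decide whether the conditions hold.

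The closest decidability results known to us concern automatic families, studied by Jain, Luo and Stephan [JLS12] and by Jain, Martin and Stephan [JMS14]. There a finite set can be replaced by a bound on the length of its words, which makes Angluin's condition first-order. This device is not available in real geometry. Nor can the size of a tell-tale be bounded in advance (Example 2). Jain and Kinber [JK03] compared the intrinsic complexity of particular geometric classes.

Our tools come from model theory.

- Lemma 1 is the classical lexicographic description of ordered vector spaces [HW52].
- Theorem 1 can also be derived from the definability of types over $\mathbb R$ [MS94] and the theory of tame pairs [DL95]. We give an elementary proof, which yields a complexity bound and is reused in Section 6.4.
- The links between definable types, directed families, curves and finite transversals are studied in [ATW21, AG21]. Cowles [Co79] eliminated a different infinitary quantifier over $\mathbb R$.
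- Theorem 2 uses Baur's separated bases [Ba82], whose role in defining types over valued fields is developed in [CY19].

We know of no earlier decision procedure for the problems of Theorems 2–6.

## 4 Quantifying over Finite Evidence

Let $\eta(z,y)$ and $\theta(z,x,y)$ be formulas. Read the first as "$y$ is a rival of $z$" and the second as "$y$ passes the test $x$". For $k\ge1$ put

$$\chi_k(z)\ :=\ (\forall x_1,\ldots,x_k)(\exists y)\Big[\eta(z,y)\wedge\bigwedge_{i\le k}\theta(z,x_i,y)\Big].$$

Thus $\chi_k(z)$ says that no $k$ tests eliminate all the rivals of $z$. Clearly $\chi_{k+1}$ implies $\chi_k$.

### 4.1 Flags and Cones

Let $\Omega=\mathbb R^N\setminus\{0\}$. A subset of $\Omega$ is *polyhedral* if it is a finite Boolean combination of sets $\{w\mid\langle u,w\rangle>0\}$. A *flag* is a non-empty tuple $v=(v_1,\ldots,v_r)$ of linearly independent vectors. Its *cones* are the sets

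$$C(v,\delta)=\Big\{\sum_{i}\varepsilon_iv_i\ \Big|\ \text{all }\varepsilon_i>0,\ \ \varepsilon_{i+1}<\delta\varepsilon_i\text{ for }i<r\Big\},\qquad\delta>0.$$

A cone is defined by the signs of $N$ linear forms, through $N-r$ equations and $r$ strict inequalities.

**Lemma 1**

1. *For every flag $v$ and polyhedral $P$, the cone $C(v,\delta)$ is contained in $P$ or disjoint from $P$ once $\delta$ is small enough.*
2. *Every ultrafilter of polyhedral sets contains all the cones of some flag.*

**Proof**

(1) For small $\delta$, the sign of $\langle u,w\rangle$ on $C(v,\delta)$ is that of the first non-zero $\langle u,v_i\rangle$. It is zero if there is none.

(2) By compactness, some vector $w\ne0$ over an elementary extension of $\mathbb R$ satisfies the definition of every set in the ultrafilter. Put $\varepsilon_1=\max_j|w_j|$ and let $v_1\in\mathbb R^N$ be the standard part of $w/\varepsilon_1$. The remainder $w-\varepsilon_1v_1$ is infinitesimal compared with $\varepsilon_1$. It vanishes wherever $w$ does, and also at a coordinate where $v_1$ is $\pm1$.

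Repeating with the remainder gives $w=\sum_{i\le r}\varepsilon_iv_i$, with the $v_i$ linearly independent and each $\varepsilon_{i+1}/\varepsilon_i$ a positive infinitesimal. So $w$ satisfies the definition of $C(v,\delta)$ for every real $\delta>0$.

□

An *ideal* is a family of polyhedral sets which contains $\emptyset$ and is closed under finite unions and polyhedral subsets.

**Lemma 2** *Let $\mathcal I$ be an ideal and $\mathcal P$ a non-empty family of polyhedral sets. No finite intersection of members of $\mathcal P$ lies in $\mathcal I$ iff there is a flag $v$ such that no cone of $v$ lies in $\mathcal I$ and every member of $\mathcal P$ contains a cone of $v$.*

**Proof**

($\Leftarrow$) The cones of $v$ are nested, so every finite intersection contains one.

($\Rightarrow$) Extend $\mathcal P$ to an ultrafilter disjoint from $\mathcal I$, and take $v$ from Lemma 1(2). Each member of $\mathcal P$ meets every cone of $v$, so it contains one by Lemma 1(1).

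□

In particular, *every polyhedral set $P$ is a finite union of cones*. To see this, take $\mathcal P=\{P\}$ and let $\mathcal I$ be generated by the cones contained in $P$.

### 4.2 Finitely Many Tests

We may take $\theta$ to be quantifier-free. Let $\mu(y)\in\mathbb R^N$ list the constant $1$, the coordinates of $y$, and the other monomials in $y$ which occur in $\theta$. Once $z$ and $x$ are fixed, each polynomial in $\theta$ is a linear form in $\mu(y)$. Hence

$$\theta(z,x,y)\iff\mu(y)\in P_{z,x}$$

for a semialgebraic family of polyhedral sets $P_{z,x}$.

**Theorem 1** *From $\eta$ and $\theta$ one can compute a formula defining the set of real $z$ which satisfy every $\chi_k$. A point $z$ lies in this set iff there is a semialgebraic map $\gamma$ on $(0,1)$ such that $\eta(z,\gamma(\delta))$ holds for all $\delta$ and, for each $x$, $\theta(z,x,\gamma(\delta))$ holds for all small $\delta$.*

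**Proof**

Apply Lemma 2 to the sets $P_{z,x}$, with the ideal of sets containing no $\mu(y)$ such that $\eta(z,y)$. We find that $z$ satisfies every $\chi_k$ iff there is a flag $v$ with

$$(\forall\delta>0)(\exists y)[\eta(z,y)\wedge\mu(y)\in C(v,\delta)]\ \wedge\ (\forall x)(\exists\delta>0)\,C(v,\delta)\subseteq P_{z,x}.\tag{1}$$

This condition is first-order. Choosing $y=\gamma(\delta)$ semialgebraically in the first conjunct gives the required map. Conversely, given such a map, $\gamma(\delta)$ passes any finitely many tests when $\delta$ is small.

□

### 4.3 Boundedly Many Tests

It may happen that finitely many tests suffice for each real $z$, but no one number suffices for all. We then look for a single bad $z$ in a non-Archimedean field.

For a linearly ordered set $I$, let $\mathbb R[[I]]$ be the group of functions $I\to\mathbb R$ with well-ordered support, ordered by the sign of the first non-zero value. By a *Hahn field* we mean a field of generalised power series $K=\mathbb R((\Gamma))$ with $\Gamma=\mathbb R[[I]]$. Its ordered additive group is $\mathbb R[[\Gamma]]$. We write $\mathrm{val}$ for the natural valuation of an ordered field, so that $\mathrm{val}(x)>\mathrm{val}(y)$ iff $x/y$ is infinitesimal. We use two known facts.

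- Hahn fields are real closed, and every real closed field embeds in one. This follows from the embedding theorems of Hahn and Kaplansky [Ka42].
- The theory $\mathsf T_d$ of real closed fields with predicates for proper convex subrings $O_1\subsetneq\cdots\subsetneq O_d$ is complete. Hence it is decidable, uniformly in $d$.

For $d=1$ the second fact is in [CD83]. In general it follows from the Ax–Kochen–Ershov theorem in this form [Pa89, Dr14]: henselian valued fields of residue characteristic $0$, with extra structure on their residue fields, are elementarily equivalent if their value groups and their enriched residue fields are. Indeed, $O_d$ is henselian with non-trivial divisible value group, and the other rings make its residue field a model of $\mathsf T_{d-1}$.

**Lemma 3** *Let $K=\mathbb R((\Gamma))$ be a Hahn field.*

1. *Every convex additive subgroup $J\ne\{0\},K$ has the form $gO$ or $g\mathfrak m$, where $g\in K$ and $O$ is a proper convex subring with maximal ideal $\mathfrak m$.*
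2. *Every finite-dimensional $K$-subspace $V$ of an ordered extension field has a basis of positive elements whose values are pairwise incongruent modulo $\Gamma$.*

**Proof**

A coset of a convex subgroup of $\mathbb R[[I]]$ consists of the functions with prescribed values on an initial segment of $I$. A chain of such cosets therefore has a common point: combine the prescriptions and take the value $0$ elsewhere. This applies both to $\Gamma$ and to $K$.

(1) The values of the non-zero elements of $J$ form a non-empty proper final segment $U$ of $\Gamma$. Call a coset of a convex subgroup of $\Gamma$ *split* if it meets both $U$ and its complement. Any two split cosets meet, so they form a chain, and their intersection is a coset $D$. Everything above $D$ lies in $U$, and nothing below $D$ does.

We may arrange that $D$ is not split. If it is split, take two of its points on opposite sides, and let $i$ be the first position at which they differ. By minimality, $D$ prescribes exactly the values before $i$. Prescribing the value at $i$ as well divides $D$ into unsplit cosets ordered like $\mathbb R$. By completeness of $\mathbb R$, one of these lies at the boundary of $U$, and we take it in place of $D$.

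Now $U$ consists of the points above $D$, with or without $D$ itself. Write $D=\mathrm{val}(g)+\Delta$, and let $O$ consist of the elements whose value is at least some member of $\Delta$. Then $J=gO$ or $J=g\mathfrak m$.

(2) Positive elements $\varepsilon_i$ with pairwise incongruent values satisfy $\mathrm{val}(\sum c_i\varepsilon_i)=\min_i\mathrm{val}(c_i\varepsilon_i)$, so they are linearly independent. Take a maximal such family in $V$, with span $V_0$, and suppose that $w\in V\setminus V_0$. The sets

$$\{u'\in V_0\mid\mathrm{val}(w-u')\ge\mathrm{val}(w-u)\},\qquad u\in V_0,$$

form a chain. In the coordinates $c_i$, each is a product of cosets of convex subgroups of $K$. So they have a common point $u_0$, which maximises $\mathrm{val}(w-u_0)$.

By maximality of the family, $\mathrm{val}(w-u_0)=\mathrm{val}(c\varepsilon_i)$ for some $c\in K$ and some $i$. Let $\xi\in\mathbb R$ be the standard part of $(w-u_0)/(c\varepsilon_i)$. Then $u_0+\xi c\varepsilon_i$ gives a larger value, a contradiction.

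□

**Theorem 2** *From $\eta$ and $\theta$ one can decide whether, for every $k$, some real $z$ satisfies $\chi_k$.*

**Proof**

A negative answer is found by testing $k=1,2,\ldots$ in turn. In parallel we search for a certificate of a positive answer.

A *certificate* is a number $d$ and a formula $\zeta(w,\lambda,y)$ in the language of $\mathsf T_d$ such that $\mathsf T_d$ proves the following sentence.

> There are $z$ and $w$ such that the non-empty sets among $Z_\lambda=\{y\mid\eta(z,y)\wedge\zeta(w,\lambda,y)\}$ are directed downwards under inclusion, and for every $x$ one of them is contained in $\{y\mid\theta(z,x,y)\}$.

Since the theories $\mathsf T_d$ are decidable, certificates can be recognised.

*A certificate implies a positive answer*: in a model of $\mathsf T_d$, directedness shows that $z$ satisfies every $\chi_k$. Each sentence $(\exists z)\chi_k(z)$ then holds in $\mathbb R$ by transfer.

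*A positive answer implies a certificate*: by compactness, some $z$ in some real closed field satisfies every $\chi_k$. We may take the field to be a Hahn field $K$. By compactness again, an elementary extension of $K$ contains $y^*$ with $\eta(z,y^*)$ and with $\theta(z,x,y^*)$ for all $x$ over $K$.

Apply Lemma 3(2) to the span of the coordinates of $\mu(y^*)$. This gives

$$\mu(y^*)=\sum_{i\le r}\varepsilon_iv_i,\qquad v_i\in K^N.$$

For $i\ne j$ put $J_{ij}=\{\lambda\in K\mid|\lambda|\varepsilon_i<\varepsilon_j\}$. Since $\mathrm{val}(\lambda\varepsilon_i)\ne\mathrm{val}(\varepsilon_j)$, membership means that $\lambda\varepsilon_i/\varepsilon_j$ is infinitesimal. So $J_{ij}$ is a convex additive subgroup.

For $\lambda\in\prod_{i\ne j}J_{ij}$, let $Z_\lambda$ consist of the $y$ over $K$ such that $\eta(z,y)$ holds and

$$\mu(y)=\sum_i\varepsilon'_iv_i\quad\text{for some positive }\varepsilon'_i\in K\text{ with }|\lambda_{ij}|\varepsilon'_i<\varepsilon'_j\text{ for all }i\ne j.$$

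For other $\lambda$ put $Z_\lambda=\emptyset$. The sets of the first kind are non-empty, because $y^*$ satisfies their definitions. They are directed, by taking coordinatewise maxima of the $|\lambda_{ij}|$. By Lemma 3(1), the family is definable with parameters from finitely many proper convex subrings.

Let $u\in K^N$ and put $c_i=\langle u,v_i\rangle$. If all the $c_i$ vanish, then $\langle u,\mu(y)\rangle$ vanishes at $y^*$ and on every $Z_\lambda$. Otherwise let $|c_j|\varepsilon_j$ be the largest of the $|c_i|\varepsilon_i$. Then $rc_i/c_j\in J_{ij}$ for all $i\ne j$. Whenever $|\lambda_{ij}|\ge r|c_i/c_j|$ for all these $i$, the form $\langle u,\mu(y)\rangle$ has the sign of $c_j$ throughout $Z_\lambda$, as it does at $y^*$.

Each condition $\theta(z,x,y)$ depends on finitely many such signs and holds at $y^*$. So it holds throughout some non-empty $Z_\lambda$. The certificate sentence is thus true in a model of some $\mathsf T_d$, and by completeness it is provable.

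□

## 5 Corroboration against Rivals

**Definition 4** *A* rivalry *is a relation $\rho(a,b)$ on $X$, defined by a formula, which holds whenever $H_b\subsetneq H_a$. A* test set *for $a$ is a finite non-empty $T\subseteq H_a$ such that $T\not\subseteq H_b$ for every $b$ with $\rho(a,b)$. The rivalry is* resolvable *if every $a\in X$ has a test set.*

**Lemma 4** *It is decidable whether a rivalry is resolvable. It is resolvable iff every algebraic $a\in X$ has a finite non-empty set of algebraic points of $H_a$ which refutes all its algebraic rivals.*

**Proof**

In Section 4 take $z=a$, $y=b$ and $\eta=\rho$, and let $\theta$ say $x\in H_a\Rightarrow x\in H_b$. Then $\chi_k(a)$ says that $a$ has no test set of at most $k$ points. By Theorem 1, we can compute a formula defining the set of $a$ with no test set. We can decide whether this set is empty, and if it is not then it has an algebraic point. For algebraic $a$, each $\chi_k(a)$ transfers between $\mathbb A$ and $\mathbb R$.

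□

For a resolvable rivalry $\rho$ define

$$c_\rho(H_a,\sigma)=\begin{cases}-1&\text{if }\sigma\text{ refutes }H_a\\ 1&\text{if }\sigma^+\text{ is a test set for }a\\ 0&\text{otherwise.}\end{cases}$$

This is a natural attaining corroboration function, with $c_\rho(H)=1$ for all $H$. It is recursive by transfer.

We use the canonical learner of [Wa99]. On input of length $\ell$, the hypotheses with indices at most $\ell$ are in play. The *candidate* is the first of these with corroboration $1$, if there is one.

**Lemma 5** *If $\rho$ is resolvable, then on every text for $H\in\mathcal C_\varphi$ the candidate converges to $H$.*

**Proof**

Eventually $H$ is in play and has corroboration $1$. An earlier hypothesis which does not contain $H$ is eventually refuted. One which properly contains $H$ has $H$ as an unrefuted rival, so it never reaches corroboration $1$.

□

## 6 Deciding Identification Types

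### 6.1 LIM-learning and its Variants

Let $\rho_{\mathrm{LIM}}(a,b)$ say that $H_b\subsetneq H_a$. Its test sets are the non-empty tell-tales.

**Definition 5** *An* approach *to $H_a$ is a semialgebraic map $\gamma:(0,1)\to X$ such that $H_{\gamma(\delta)}\subsetneq H_a$ for all $\delta$, and each point of $H_a$ lies in $H_{\gamma(\delta)}$ for all small $\delta$.*

**Theorem 3** *The types BC, LIM, s-LIM, CONSERV and JREF contain the same semialgebraic classes. The following are equivalent, and can be decided from $\varphi$.*

1. *$\mathcal C_\varphi$ belongs to these types.*
2. *$\rho_{\mathrm{LIM}}$ is resolvable.*
3. *No hypothesis has an approach.*

*For quantifier-free $\varphi$, with polynomials written as sums of monomials and exponents in unary, the problem is in PSPACE.*

**Proof**

Conditions 2 and 3 are equivalent by Theorem 1, and decidable by Lemma 4. Each of the five types is contained in BC. We show that condition 2 gives all five, and that BC gives condition 2.

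($\Leftarrow$) Let $\rho_{\mathrm{LIM}}$ be resolvable. Conjecturing the candidate gives LIM, by Lemma 5.

*CONSERV*: adopt the candidate only when there is no current conjecture or the current one is refuted. No conjecture properly contains the target, so every wrong one is eventually refuted. Convergence follows from Lemma 5.

*s-LIM*: if $\sigma^+$ is itself a hypothesis, conjecture it. Otherwise conjecture the candidate, with $|\sigma^+|$ hypotheses in play. The first clause learns finite targets. For an infinite target it ceases to apply once a tell-tale has appeared, and the argument of Lemma 5 takes over.

*JREF*: output $\bot$ as soon as no hypothesis contains $\sigma^+$. This can be decided by transfer.

($\Rightarrow$) Suppose that $\rho_{\mathrm{LIM}}$ is not resolvable. By Lemma 4, some $H\in\mathcal C_\varphi$ has no tell-tale. Every finite sequence from $H$ then extends to a text for a smaller hypothesis. So it has a finite extension within $H$ on which a given BC-learner conjectures a proper subset of $H$. Alternating such extensions with an enumeration of $H$ gives a text on which that learner fails.

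*The complexity bound*: we work with all parameters of non-empty sets, without computing $X$. The number $N$ is polynomial in the size of $\varphi$. By (1), failure of condition 2 is expressed by a sentence of polynomial size with a fixed number of quantifier blocks. Such sentences can be decided in polynomial space [Re92].

□

**Corollary 1** *There is a single algorithm which, given $\varphi$, returns either a recursive natural attaining corroboration function for $\mathcal C_\varphi$ or an approach to one of its hypotheses.*

**Proof**

In the first case return $c_{\rho_{\mathrm{LIM}}}$. In the second case an approach with algebraic coefficients exists by transfer, and can be found by search.

□

### 6.2 FIN- and Monotonic Learning

Say that $b$ is *safe after* $a$ if there is a finite $T\subseteq H_b$ such that

$$H_a\cap H_f\subseteq H_b\quad\text{for every hypothesis }H_f\supseteq T.\tag{2}$$

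By Theorem 1, applied with $z=(a,b)$ and $y=f$, we can compute a formula for this relation. For algebraic $a,b$ it has the same meaning over $\mathbb A$, as in Lemma 4. Define

$$\rho_{\mathrm{FIN}}(a,b):\ b\ne a,\qquad\rho_{\mathrm{SMON}}(a,b):\ H_a\not\subseteq H_b,\qquad\rho_{\mathrm{MON}}(a,b):\ b\text{ is not safe after }a.$$

All three are rivalries. For the last, take $f=a$ in (2).

**Theorem 4** *Let $*$ be FIN, SMON or MON. Then $\mathcal C_\varphi$ belongs to $*$ iff $\rho_*$ is resolvable. Hence membership of each type is decidable.*

**Proof**

($\Leftarrow$) For FIN, output the first candidate and halt. It is the only unrefuted hypothesis. For SMON, output the candidates. Each is contained in every unrefuted hypothesis, and so in every later candidate.

For MON, adopt the first candidate. Afterwards, move from the current conjecture $H_a$ to the candidate $H_b$ only when $T=\sigma^+$ satisfies (2). The target is one of the $H_f$ in (2), so every move is monotonic.

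By Lemma 5 the candidate is eventually always the target $H$, and from then on the only possible move is to $H$. The data on which $H_a$ was adopted lie in $H$ and form a test set for $a$. So $H$ is safe after $a$. Hence (2) eventually holds and the move is made.

($\Rightarrow$) Let $a$ be algebraic, and let a learner of the given type conjecture $H_a$ on a non-empty sequence $\sigma$ from $H_a$. Let $b$ be algebraic with $\sigma^+\subseteq H_b$. Since $\sigma$ extends to a text for $H_b$, we get $b=a$ for FIN and $H_a\subseteq H_b$ for SMON.

For MON, extend $\sigma$ within $H_b$ to a sequence $\tau$ on which the learner conjectures $H_b$. Now $\tau$ extends to a text for any member of $\mathcal C_\varphi$ containing $\tau^+$. So monotonicity gives (2) with $T=\tau^+$.

In each case $\sigma$ refutes all algebraic rivals of $a$, and Lemma 4 applies.

□

### 6.3 Corroboration in Closed Form

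Watson scores a disc by the most severe test it has passed, where the severity of a point grows with its distance from the centre. We generalise this form of function.

**Definition 6** *A corroboration function has* closed form of order $k$ *if there is a semialgebraic function $s$ such that*

$$c(H_a,\sigma)=\max\{s(a,x_1,\ldots,x_k)\mid x_1,\ldots,x_k\in\sigma^+\}$$

*whenever $\sigma$ is non-empty and does not refute $H_a$.*

**Theorem 5** *It is decidable whether $\mathcal C_\varphi$ has an attaining corroboration function in closed form. If it has, one of least order can be computed.*

**Proof**

We claim that a function of order $k$ exists iff every hypothesis has a tell-tale of at most $k$ points.

($\Leftarrow$) Let $s(a,x_1,\ldots,x_k)$ be $1$ if $\{x_1,\ldots,x_k\}$ is a tell-tale for $H_a$, and $0$ otherwise.

($\Rightarrow$) On a text for $H\in\mathcal C_\varphi$, the value $c(H)$ is reached at some $k$-tuple. That tuple alone gives the value $c(H)$, so its entries form a tell-tale. Transfer extends the bound to real parameters.

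With the formulas used in Lemma 4, the condition says that no $a$ satisfies $\chi_k$. Theorem 2 decides whether there is such a $k$. If there is, we find the least by testing $k=1,2,\ldots$

□

The same argument computes the least bound on the size of test sets for any rivalry. If each hypothesis is replaced by the graph of its characteristic function, the test sets of $\rho_{\mathrm{FIN}}$ become the teaching sets of [GK95].

**Corollary 2** *The teaching dimension of a semialgebraic class, whether finite or infinite, is computable.*

### 6.4 Learning with a Mind Change Bound

The conditions treated so far involve a fixed number of rounds of conjecture and refutation. An ordinal bound concerns arbitrarily many rounds, so it cannot be expressed simply by nesting Theorem 1.

**Definition 7** *A non-empty set $Y\subseteq X$ is* crowded *if for every $a\in Y$ and every finite $T\subseteq H_a$ there is $b\in Y$ with $b\ne a$ and $T\subseteq H_b$.*

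**Theorem 6** *Exactly one of the following holds. An algorithm decides which, and produces the set or the learner.*

1. *$X$ has a crowded semialgebraic subset. In this case no learner, computable or not, identifies $\mathcal C_\varphi$ with an ordinal mind change bound.*
2. *A computable learner identifies $\mathcal C_\varphi$ with a mind change bound below $\omega^\omega$.*

We prepare the proof with a hierarchy of ideals. As in Section 4.2, write $x\in H_b\iff\mu(b)\in P_x$. Identify $b\in X$ with $\mu(b)\in\Omega$. The ray through $b$ is polyhedral and contains no other point of $X$. For finite $T$ put

$$R(b,T)=\bigcap_{x\in T}P_x\ \setminus\ (\text{the ray through }b).$$

The points of $X$ in $R(b,T)$ are the hypotheses other than $b$ which survive $T$.

**Definition 8** *Let $\mathcal I_0$ consist of the polyhedral sets disjoint from $X$. A polyhedral set $P$ is* $k$-thin *if every $b\in P\cap X$ has a finite $T\subseteq H_b$ with $P\cap R(b,T)\in\mathcal I_k$. Let $\mathcal I_{k+1}$ consist of the finite unions of $k$-thin sets.*

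Members of $\mathcal I_k$ are $k$-thin, and so are polyhedral subsets of $k$-thin sets. Thus $\mathcal I_0\subseteq\mathcal I_1\subseteq\cdots$ are ideals. Each member of $\mathcal I_{k+1}$ is a finite union of $k$-thin cones.

**Lemma 6** *Given $k$ and a formula defining a family of polyhedral sets, one can compute formulas saying which members lie in $\mathcal I_k$ and which are $k$-thin.*

**Proof**

Membership of $\mathcal I_0$ is first-order. Suppose that we can express membership of $\mathcal I_k$, in particular for cones.

By Lemma 2, $P$ fails to be $k$-thin iff there are $b\in P\cap X$ and a flag $v$ such that no cone of $v$ lies in $\mathcal I_k$, and $P\cap R(b,\{x\})$ contains a cone of $v$ for each $x\in H_b$. This is first-order.

Next, $P\notin\mathcal I_{k+1}$ iff some flag has a cone inside $P$ and has no $k$-thin cone. The forward direction is Lemma 2. Conversely, suppose that $P$ is a finite union of $k$-thin sets and contains a cone of $v$. By Lemma 1(1), a small cone of $v$ lies in one of these sets, and so is $k$-thin.

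□

**Lemma 7** *Given $k$ and a set $P\in\mathcal I_k$ with algebraic coefficients, one can compute a learner which identifies $H_a$ for every algebraic $a\in P\cap X$. On all inputs it observes a mind change bound below $\omega^{k+1}$.*

**Proof**

*Combining learners*: suppose that $p$ learners keep counters $\beta_1,\ldots,\beta_p$ on all inputs. Run them together. Among their current unrefuted conjectures, output the first which is minimal under inclusion. If there is none, leave the output unchanged.

All $p$ learners converge. If one converges to the target, then each other final conjecture either contains the target or is eventually refuted. So the combination converges to the target. It can use the counter

$$(p+1)\cdot(\beta_1\oplus\cdots\oplus\beta_p)+(\text{number of learners with an unrefuted conjecture}),$$

where $\oplus$ is the natural sum. This is below $\omega^{k+1}$ if all the $\beta_i$ are.

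*The induction*: for $k=0$ the silent learner will do. Let $P\in\mathcal I_{k+1}$. By Lemma 6 and transfer, $P$ is a finite union of $k$-thin cones with algebraic coefficients, and we can find such cones by search. It suffices to learn each such cone $C$ with bound $\omega^{k+1}$, and then combine the learners.

The learner for $C$ waits until some $b\in C\cap X$ in play satisfies

$$C\cap R(b,T)\in\mathcal I_k,\qquad\text{where }T=\sigma^+\cap H_b.$$

This can be decided by Lemma 6. If the target lies in $C$, then by thinness and transfer the target itself eventually qualifies, so the wait ends.

The learner now fixes $b$ and $T$. It combines the constant conjecture $H_b$ with the learner for $C\cap R(b,T)$, running both on the whole text. A target in $C$ contains $T$, so one of these two identifies it. At this point the counter drops from $\omega^{k+1}$ to the counter of the combination.

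□

The main step is to show that if the hierarchy never reaches $\Omega$, then a crowded set is responsible.

**Lemma 8** *If $\Omega\notin\mathcal I_k$ for every $k$, then $X$ has a crowded semialgebraic subset.*

**Proof**

The plan is to change coordinates so that a cone which avoids a high ideal contains a whole Euclidean neighbourhood of a point at which a somewhat lower ideal is still avoided. A dimension count then removes the difference between the two levels.

*Frames*: a frame $\mathcal V$ is a chain of subspaces $\{0\}=V_0\subsetneq V_1\subsetneq\cdots\subsetneq V_s\subseteq\mathbb R^N$ with $s\ge1$. Its *type* is $(\dim V_1,\ldots,\dim V_s)$. There are finitely many types, and we order them lexicographically, padding with zeros.

Let $\pi_i$ be the orthogonal projection onto $V_{i-1}^\perp$. For $w\in V_s\setminus V_{s-1}$ put

$$e_i(w)=\pi_iw/\|\pi_iw\|_\infty,\qquad e(w)=(e_1(w),\ldots,e_s(w))\in[-1,1]^{Ns}.$$

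If $u\perp V_{i-1}$, then $\langle u,w\rangle$ and $\langle u,e_i(w)\rangle$ have the same sign.

A *box* is a product of bounded open intervals in $\mathbb R^{Ns}$. Because we use the maximum norm, $e^{-1}(O)$ is polyhedral for every box $O$. For polyhedral $Z\subseteq V_s\setminus V_{s-1}$ put

$$M_k(Z)=\{p\mid Z\cap e^{-1}(O)\notin\mathcal I_k\text{ for every box }O\ni p\}.$$

This is a subset of $\overline{e(Z)}$, and it is semialgebraic by Lemma 6. It grows with $Z$ and shrinks as $k$ increases. By compactness of the cube, it is non-empty iff $Z\notin\mathcal I_k$.

Call $(\mathcal V,Z,j)$ *adapted* if every $p=(p_1,\ldots,p_s)\in M_j(Z)$ has $p_i\in V_i$ for all $i$. Say that it has *height* $h$ if $Z\notin\mathcal I_{j+h}$. It then also has every smaller height.

The frame with $V_1=\mathbb R^N$, together with $Z=\Omega$ and $j=0$, is adapted and has every height. So we may take the least type which has adapted triples of arbitrarily large height. Choose $h$ such that no adapted triple of smaller type has height $h$, and put $q=Nh+1$. Fix an adapted triple $(\mathcal V,Z,j)$ of this least type and of height $(N^2+1)q$.

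*(i) Let $k\ge j$, and let $Z'\subseteq Z$ be polyhedral with $Z'\notin\mathcal I_{k+h}$. If $u\perp V_{i-1}$ and $u\not\perp V_i$, then some $p\in M_k(Z')$ has $\langle u,p_i\rangle\ne0$.*

Suppose not. Since $M_k(Z')\subseteq M_j(Z)$, every $p\in M_k(Z')$ has $p_i\in V'=V_i\cap u^\perp$. Such points exist, and $p_i$ is non-zero and orthogonal to $V_{i-1}$. So $V_{i-1}\subsetneq V'\subsetneq V_i$. Consider the triples

$$\big((V_1,\ldots,V_{i-1},V'),\ Z'\cap V',\ k\big)\quad\text{and}\quad\big((V_1,\ldots,V_{i-1},V',\mathbb R^N),\ Z'\setminus V',\ k\big).$$

Both have smaller type, and at least one has height $h$. We obtain a contradiction by showing that both are adapted.

The maps $e_1,\ldots,e_i$ are the same in the new frames as in $\mathcal V$. Let $p'$ belong to the set $M_k$ of either new triple. Then some $p\in M_k(Z')$ agrees with $p'$ in its first $i$ components. For otherwise the compact set of points of the cube which so agree is covered by finitely many boxes $O$ with $Z'\cap e^{-1}(O)\in\mathcal I_k$. These boxes also cover all points of the cube whose first $i$ components are close enough to those of $p'$, contrary to the choice of $p'$.

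Hence $p'_l\in V_l$ for $l<i$, and $p'_i\in V'$. The remaining condition for the second triple is trivial. This proves (i).

*(ii) Let $k\ge j$, let $P\subseteq Z$ be polyhedral, and let $C$ be a cone with $P\cap C\notin\mathcal I_{k+Nh}$. Then there are $p\in M_k(P)$ and a box $O\ni p$ with $Z\cap e^{-1}(O)\subseteq C$.*

Let $C$ be defined by the signs of the forms $u_1,\ldots,u_N$. We construct polyhedral sets $P\cap C=Z_0\supseteq Z_1\supseteq\cdots\supseteq Z_N$ with $Z_l\notin\mathcal I_{k+(N-l)h}$.

If $u_l\perp V_s$, then $u_l$ vanishes on $Z$, and we put $Z_l=Z_{l-1}$. Otherwise let $i$ be least with $u_l\not\perp V_i$. By (i), some point $p$ of $M_{k+(N-l)h}(Z_{l-1})$ has $\langle u_l,p_i\rangle\ne0$. Choose a box $O_l$ around it on whose closure this remains true, and put $Z_l=Z_{l-1}\cap e^{-1}(O_l)$.

Now take $p\in M_k(Z_N)\subseteq M_k(P)$. It lies in the closure of each box $O_l$ that was chosen. So for a small box $O\ni p$, every $u_l$ has constant sign on $Z\cap e^{-1}(O)$. This set meets $Z_N\subseteq C$, and therefore lies in $C$. This proves (ii).

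*(iii) There are $k\ge j$ and a box $B$ with $M_k(Z)\cap B=M_{k+q}(Z)\cap B\ne\emptyset$.*

The $N^2+2$ sets $M_{j+lq}(Z)$, for $0\le l\le N^2+1$, are non-empty and decreasing. Their dimensions lie between $0$ and $N^2$. So two consecutive ones, $M_k(Z)$ and $M_{k+q}(Z)$, have the same dimension $d$.

Let $S$ be their difference. Either $S$ is empty or $\dim(\overline S\setminus S)<d$. In both cases some point of $M_{k+q}(Z)$ lies outside $\overline S$. Take for $B$ a small box around that point. This proves (iii).

Write $M=M_k(Z)\cap B$. Let $Y$ consist of those $b\in X$ such that, for every finite $T\subseteq H_b$, some box $O$ meeting $M$ satisfies

$$Z\cap e^{-1}(O)\subseteq R(b,T).$$

The set $Y$ is semialgebraic by Theorem 1. Here $y$ describes the box, and $z$ consists of $b$ and the real parameters used above.

*(iv) For every box $O$ meeting $M$, the set $Z\cap e^{-1}(O)$ contains a point of $Y$.*

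Choose a box $O'$ meeting $M$ whose closure lies in $O\cap B$, and put $P=Z\cap e^{-1}(O')$. Since $M\subseteq M_{k+q}(Z)$, we have $P\notin\mathcal I_{k+Nh+1}$. So $P$ is not $(k+Nh)$-thin. Hence some $b\in P\cap X$ has $P\cap R(b,T)\notin\mathcal I_{k+Nh}$ for every finite $T\subseteq H_b$.

Fix such a $T$. The set $R(b,T)$ is a finite union of cones, so one of them, $C$, has $P\cap C\notin\mathcal I_{k+Nh}$. By (ii) there are $p\in M_k(P)$ and a box $O''\ni p$ with $Z\cap e^{-1}(O'')\subseteq C\subseteq R(b,T)$. Moreover $p\in M_k(Z)\cap\overline{O'}\subseteq M$. Thus $b\in Y$, which proves (iv).

*$Y$ is crowded*: it is non-empty by (iv). Given $b\in Y$ and a finite $T\subseteq H_b$, take a box $O$ as in the definition of $Y$. By (iv), $R(b,T)$ contains a point of $Y$.

□

**Proof of Theorem 6**

By Theorem 1, being crowded is a first-order condition on the parameters of a semialgebraic family, and its formula can be computed. So if a crowded semialgebraic set exists, then one exists with algebraic coefficients, and it can be found by search.

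We search in parallel for such a set and for $k$ with $\Omega\in\mathcal I_k$. The second search is effective by Lemma 6. By Lemma 8, one search succeeds. If the second does, Lemma 7 supplies the learner.

It remains to show that a crowded set $Y$ with algebraic coefficients excludes every ordinal bound. Let a learner identify $\mathcal C_\varphi$. Take an algebraic $a\in Y$, and present data from $H_a$ until the learner conjectures $H_a$. By transfer, a different algebraic $b\in Y$ contains these data. Continue with a text for $H_b$ until the learner conjectures $H_b$, and repeat. The output changes infinitely often, which no ordinal counter permits.

□

## 7 Examples

**Example 1** *The discs of [Wa99], taken over $\mathbb A$.*

An open disc of radius $r$ is approached by the concentric open discs of radius $(1-\delta)r$. By Theorem 3, open discs cannot be learned.

Two distinct boundary points form a tell-tale for a closed disc of positive radius, and one point never does. So closed discs can be learned, and the least order in Theorem 5 is $2$. The function of order $1$ displayed in [Wa99] reaches its maximum after a single boundary point, when smaller tangent discs are still unrefuted. It is therefore not attaining, although the two-point variant sketched there is.

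The closed discs form a crowded set, so they have no ordinal mind change bound.

**Example 2** *A learnable class with no attaining corroboration function in closed form.*

For $0<\varepsilon<1$ take the segment $S_\varepsilon=[0,1]\times\{\varepsilon\}$, together with every set obtained from it by removing an open subinterval of length $\varepsilon$. The latter sets are minimal in the class. A tell-tale for $S_\varepsilon$ is a finite set meeting all these intervals. Such a set exists, but has at least $\lfloor1/\varepsilon\rfloor$ points. So Theorems 3 and 5 decide different properties.

**Example 3** *The ordinal $\omega^\omega$ in Theorem 6 is optimal.*

On $[0,\infty)^d$ write $a\prec x$ if, for some $i$, the points agree before coordinate $i$ and $x_i\ge a_i+1$. This relation is transitive. Put $H_a=\{x\mid a\preceq x\}$.

A learner may conjecture $H_x$ whenever $x$ is the $\preceq$-least data item seen. Each later change lowers $(\lfloor x_1\rfloor,\ldots,\lfloor x_d\rfloor)$ lexicographically. So the bound $\omega^d$ suffices.

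Conversely, the integer points have order type $\omega^d$, and $b\prec a$ implies $H_a\subsetneq H_b$. By induction, a successful learner which conjectures $H_a$ on data from $H_a$ must then have a counter at least as large as the rank of $a$ among these points. So no smaller bound suffices.

## 8 Rational Data

The examples of [Wa99] use rational points and rational parameters. We show that our passage to algebraic numbers cannot be avoided. For quantifier-free $\varphi$, let $\mathcal C^{\mathbb Q}_\varphi$ consist of the non-empty sets $H_a\cap\mathbb Q^n$ with $a\in\mathbb Q^m$.

**Theorem 7** *It is undecidable whether $\mathcal C^{\mathbb Q}_\varphi$ belongs to LIM. It is also undecidable whether it can be learned with an ordinal mind change bound.*

**Proof**

Koenigsmann [Ko16] found an integer polynomial $g(s,y)$, where $y$ is a tuple, such that a rational $s$ is not an integer iff $g(s,y)=0$ has a rational solution. Given an integer polynomial $p(b_1,\ldots,b_l)$, put

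$$L_\infty=\{(0,s,0,0)\mid s\in\mathbb Q\},\qquad L_r=\{(0,s,0,0)\mid s\le r\},$$

$$H_{b,r}=L_r\cup\Big\{(1,r,b,y)\ \Big|\ \prod_{i}g(b_i,y)=0\Big\}.$$

Consider the class consisting of $L_\infty$ and the sets $H_{b,r}$ for rational $b,r$ with $p(b)=0$. It equals $\mathcal C^{\mathbb Q}_\varphi$ for a formula computable from $p$.

*If $p$ has an integer zero $b$*: then $H_{b,r}=L_r$ for all $r$. So $L_\infty$ has no tell-tale, and the class cannot be learned.

*If $p$ has no integer zero*: then every $H_{b,r}$ contains a point with first coordinate $1$, and that point reveals $b$ and $r$. A learner may conjecture $L_\infty$ until such a point appears, and then change once.

The existence of an integer zero is undecidable [Ma93].

□

## 9 Conclusions and Future Work

For semialgebraic classes, the description of the hypothesis space determines effectively whether learning with corroboration can succeed. It yields either a corroboration function or a one-parameter obstruction. It also determines whether the function can be given in closed form, and whether the learner's changes of mind admit an ordinal bound. These results apply to learning from informant as well, since an informant for $H$ is a text for the graph of its characteristic function.

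Several questions remain open. The algorithms of Theorems 5 and 6 are terminating searches, and we have no useful bounds on their running times. We do not know how to compute the optimal ordinal in Theorem 6, or even how to decide whether it is finite. Theorem 7 uses many dimensions, so it leaves the rational plane itself open. Finally, our proofs treat polynomials as linear forms in monomials, and a different argument would be needed to extend Theorems 5 and 6 to hypotheses involving the exponential function.

## References

[AG21] P. Andújar Guerrero, Types, transversals and definable compactness in o-minimal structures, arXiv:2111.03802, 2021.

[An80] D. Angluin, Inductive inference of formal languages from positive data, *Information and Control* 45, 117-135, 1980.

[ATW21] P. Andújar Guerrero, M. Thomas, E. Walsberg, Directed sets and topological spaces definable in o-minimal structures, *Journal of the London Mathematical Society* 104, 2021.

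[Ba82] W. Baur, On the elementary theory of pairs of real closed fields II, *Journal of Symbolic Logic* 47, 669-679, 1982.

[CD83] G. Cherlin, M. Dickmann, Real closed rings II. Model theory, *Annals of Pure and Applied Logic* 25, 213-231, 1983.

[Co79] J. Cowles, The theory of Archimedean real closed fields in logics with Ramsey quantifiers, *Fundamenta Mathematicae* 103, 1979.

[CY19] P. Cubides Kovacsics, J. Ye, Pro-definability of spaces of definable types, arXiv:1905.11059, 2019.

[DL95] L. van den Dries, A. Lewenberg, T-convexity and tame extensions, *Journal of Symbolic Logic* 60, 74-102, 1995.

[Dr98] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[Dr14] L. van den Dries, Lectures on the model theory of valued fields, in *Model Theory in Algebra, Analysis and Arithmetic*, Springer LNM 2111, 2014.

[FS93] R. Freivalds, C. Smith, On the role of procrastination in machine learning, *Information and Computation* 107, 237-271, 1993.

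[GK95] S. Goldman, M. Kearns, On the complexity of teaching, *Journal of Computer and System Sciences* 50, 20-31, 1995.

[Go67] E.M. Gold, Language identification in the limit, *Information and Control* 10, 447-474, 1967.

[HW52] M. Hausner, J. Wendel, Ordered vector spaces, *Proceedings of the American Mathematical Society* 3, 977-982, 1952.

[JK03] S. Jain, E. Kinber, Intrinsic complexity of learning geometrical concepts from positive data, *Journal of Computer and System Sciences* 67, 2003.

[JLS12] S. Jain, Q. Luo, F. Stephan, Learnability of automatic classes, *Journal of Computer and System Sciences* 78, 1910-1927, 2012.

[JMS14] S. Jain, E. Martin, F. Stephan, Robust learning of automatic classes of languages, *Journal of Computer and System Sciences* 80, 2014.

[Ka42] I. Kaplansky, Maximal fields with valuations, *Duke Mathematical Journal* 9, 303-321, 1942.

[Ko16] J. Koenigsmann, Defining $\mathbb Z$ in $\mathbb Q$, *Annals of Mathematics* 183, 73-93, 2016.

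[LS06] W. Luo, O. Schulte, Mind change efficient learning, *Information and Computation* 204, 989-1011, 2006.

[LZZ08] S. Lange, T. Zeugmann, S. Zilles, Learning indexed families of recursive languages from positive data: a survey, *Theoretical Computer Science* 397, 194-232, 2008.

[Ma93] Y. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[MS94] D. Marker, C. Steinhorn, Definable types in o-minimal theories, *Journal of Symbolic Logic* 59, 185-198, 1994.

[Pa89] J. Pas, Uniform $p$-adic cell decomposition and local zeta functions, *Journal für die reine und angewandte Mathematik* 399, 137-172, 1989.

[Po34] K.R. Popper, *The Logic of Scientific Discovery*, Hutchinson, 1959 (German original 1934).

[Re92] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I-III, *Journal of Symbolic Computation* 13, 255-352, 1992.

[Wa99] P. Watson, Inductive learning with corroboration, Computing Laboratory, University of Kent at Canterbury, 1999.
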